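# Privacy Against Many Hypotheses: Sharp Minimax Bounds for Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation privacy asks that an adversary who knows all records but one cannot test between two candidate values of the last. Barber and Duchi observed that this permits publishing a random record, and that conditioning the test on the output leads back to differential privacy. We study a different strengthening, in which a test among $M$ candidates may succeed with probability at most $(1+\alpha)/M$. For $M=\infty$ this bounds the maximal leakage of each record. We determine, up to universal constants, the minimax squared $\ell_2$ error for the mean of a distribution on $\mathbb R^d$ with $\mathbb E\|X\|_2^k\le 1$, for all $n$, $d$, $0<\alpha\le1$, $2\le k\le\infty$ and $2\le M\le\infty$. At $M=\infty$, the factor $d^2$ in the rate under pure differential privacy becomes $d\log(ed)$ for each fixed finite $k$, and $d\min\{d,\log(ed+n\alpha)\}$ for bounded data. As a by-product we obtain the sharp rate for bounded data under $(\alpha,\delta)$-differential privacy in a range that includes $1/n\le\delta\le\alpha\le1$.

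## 1 Introduction

Barber and Duchi [5] compare definitions of privacy through their cost in estimation. Their weakest definition, total variation privacy, limits the power of a test between two values of one record. It admits the channel that publishes a random record. They respond by requiring tests to fail even conditionally on the output, and show that this requirement, once closed under post-processing, is equivalent to differential privacy. For mean estimation, pure differential privacy costs a dimension factor $d^2$. Under total variation privacy their bounds leave the factor between $1$ and $d$.

Publishing a random record can also be excluded without any conditioning. It hardly helps in a test between two candidates, but among very many candidates it raises the chance of a correct guess by a large factor. We therefore keep the unconditional test and increase the number $M$ of hypotheses. This gives a scale of definitions that starts at total variation privacy and stays weaker than pure differential privacy. How far does the lower bound rise along this scale, and does it reach $d^2$?

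We answer this with matching upper and lower bounds (Theorem 1). For example, with two moments and $\alpha\le1$, the minimax risk is of order
$$
\min\Big\{1,\ \frac{M\wedge\sqrt{d\log(ed)}}{n\alpha}\Big\},
$$
compared with $\min\{1,d/(n\alpha)\}$ under pure differential privacy. With a fixed finite number of moments, no value of $M$ forces the factor $d^2$. With bounded data the factor does appear, but only when both $M$ and $n\alpha$ are exponential in $d$.

The quantity we constrain is well known. At $M=\infty$ its logarithm is the maximal leakage, or min-capacity, of one record given the others [3, 13]. Pure differential privacy is known to bound it [2], and to give the corresponding multiplicative protection against reconstruction [4]. To our knowledge its sharp cost in mean estimation has not been determined, nor has the dependence on $M$. For $M=2$ and bounded data, Ullah et al. [17] analyze subsampling and Gaussian noise, and the population lower bound can be obtained from the private Assouad lemma of Acharya et al. [1].

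Our proofs are closest to the fingerprinting method [7, 10, 14]. Steinke and Ullman [16] and Cai et al. [8] use group privacy to obtain the factor $d\log(1/\delta)$ under $(\alpha,\delta)$-differential privacy, assuming $\delta\le n^{-1-\Omega(1)}$. Recent heavy-tailed bounds under directional moments [15] are tight up to logarithms and assume $\delta\lesssim 1/n$. Maximal leakage has no group privacy, so a different argument is needed. That argument also reaches larger values of $\delta$.

Section 2 gives the definition and the main theorem. Section 3 develops the lower bounds, and Section 4 gives estimators that attain them in $O(nd)$ arithmetic operations. Section 5 lists open questions. Longer proofs are in the appendices.

**Notation.** A channel $Q(\cdot\mid x_{1:n})$ is a Markov kernel from $(\mathbb R^d)^n$ to an output space $\Theta$. We write $\|\cdot\|$ for the Euclidean norm, $\pi_T$ for projection onto the ball of radius $T$, and $\varphi$ for the standard Gaussian density. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal; in particular they do not depend on $k$. Throughout, $m=n\alpha$.

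## 2 Testing-based definitions of privacy

### 2.1 From two hypotheses to many

**Definition 1.** Let $\alpha>0$ and let $M\ge2$ be an integer. A channel $Q$ is *$(\alpha,M)$-testing private*, or $(\alpha,M)$-TP, if for all samples $x^{(1)},\dots,x^{(M)}$ that agree outside one common position and all tests $\psi:\Theta\to\{1,\dots,M\}$,
$$
\frac1M\sum_{j=1}^M Q(\psi=j\mid x^{(j)})\le\frac{1+\alpha}{M}. \tag{1}
$$
It is $(\alpha,\infty)$-TP if this holds for every $M$.

If $q_j$ is the density of $Q(\cdot\mid x^{(j)})$ with respect to a common measure, then (1) says
$$
\int\max_{j\le M}q_j\le1+\alpha. \tag{2}
$$
Thus $M=2$ is exactly $\alpha$-total variation privacy [5, Definition 4], and the requirement strengthens as $M$ grows. The following standard facts are proved in Appendix A.1.

**Observation 1.**

1. Post-processing preserves $(\alpha,M)$-TP. If two channels are run independently on one sample, their factors $1+\alpha$ multiply.
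2. An $(\epsilon,\delta)$-differentially private channel is $(e^\epsilon-1+(M-1)\delta,\,M)$-TP for each finite $M$.
3. Suppose the adversary knows the other records and has a prior on finitely many, and at most $M$, values of the last. For any nonnegative gain function, observing an $(\alpha,M)$-TP channel multiplies the best expected gain by at most $1+\alpha$.

**Example 1.** For the channel that publishes one record at random [5, Example 2], the integral in (2) equals $1+(M-1)/n$ when the candidates are distinct. This channel is excluded as soon as $M>1+n\alpha$.

**Example 2.** Suppose a channel publishes $x_1$ with probability $\alpha\le 1$ when $x_1=x_2$, and otherwise outputs a fixed symbol. It is $(\alpha,\infty)$-TP, but the integral in (2) is unbounded if two records may vary together. Hence $(\alpha,\infty)$-TP has no group privacy, which is the property behind the packing bound [5, Theorem 3].

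### 2.2 Consequences for estimation

For $2\le k<\infty$, let $\mathcal P_k^d$ be the class of distributions on $\mathbb R^d$ with $\mathbb E\|X\|^k\le1$. Let $\mathcal P_\infty^d$ be those supported on the unit ball. Other radii follow by scaling. With $\theta(P)=\mathbb E_PX$ and $X_1,\dots,X_n$ i.i.d. from $P$, define
$$
\mathfrak M_n(\mathcal P_k^d,\alpha,M)=\inf_{Q\ (\alpha,M)\text{-TP}}\ \sup_{P\in\mathcal P_k^d}\mathbb E_{P,Q}\|\hat\theta-\theta(P)\|^2 .
$$
The rate involves an effective dimension $D$ and an effective number of hypotheses $H$:
$$
L=\min\{d,\ \log(eM),\ k+\log d,\ \log(ed+m)\},\qquad D=dL,\qquad H=M\wedge\sqrt D .
$$
Set
$$
\Gamma=\min\Big\{1,\ \frac Hm,\ \frac Hm\Big(\frac{D}{Hm}\Big)^{1-2/k}\Big\}. \tag{3}
$$

**Theorem 1.** For all $n,d\ge1$, $\alpha\in(0,1]$, $k\in[2,\infty]$ and $M\in\{2,3,\dots,\infty\}$,
$$
\mathfrak M_n(\mathcal P_k^d,\alpha,M)\asymp\frac1n+\Gamma .
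$$

The theorem follows from Propositions 3 and 4 below. At the two ends of the scale,
$$
\Gamma\asymp\min\Big\{1,\frac1m,\frac{d^{1-2/k}}{m^{2-2/k}}\Big\}\quad(M=2),\qquad
\Gamma=\min\Big\{1,\Big(\frac{dL}{m^2}\Big)^{1-1/k}\Big\}\quad(M=\infty).
$$

Observation 1 suggests that $\alpha/\delta$ plays the role of $M$ in approximate differential privacy. The next result, proved in Appendix A.2, confirms this when $\delta$ is not too small.

**Corollary 1.** Suppose $\alpha/\min\{e^kd,\ ed+m\}^2\le\delta\le\alpha\le1$. Then the minimax risk over $\mathcal P_k^d$ under $(\alpha,\delta)$-differential privacy is of order $1/n+\Gamma$, with $M=1+\lfloor\alpha/\delta\rfloor$.

For bounded data this range includes $1/n\le\delta\le\alpha$, and the rate is
$$
\frac1n+\min\Big\{1,\ \frac1{n\delta},\ \frac{d\min\{d,\log(e\alpha/\delta)\}}{n^2\alpha^2}\Big\}.
$$

## 3 Lower bounds on estimation of the mean

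In this section $Q$ is $(\alpha,M)$-TP, and $\alpha$ may be any positive number.

**Our approach.** The contraction inequality of Barber and Duchi [5, Theorem 2] controls the output law when the population moves in one direction. We need control over many directions at once, with the direction chosen after the output is seen. Fix distributions $P_1,\dots,P_N$. For $p\in[0,1/N]^N$ put
$$
P_p=\Big(1-\sum_bp_b\Big)\delta_0+\sum_bp_bP_b ,
$$
where $\delta_0$ is the point mass at zero. When the sample is i.i.d. from $P_p$, the output has a density $f_p$ with respect to a fixed finite measure, and $f_p$ is polynomial in $p$. Write $\partial_b=\partial/\partial p_b$.

**Theorem 2.** If $\kappa_1,\dots,\kappa_N$ are measurable functions on $\Theta$ with
$$
0\le\kappa_b\le M/N\qquad\text{and}\qquad\sum_b\kappa_b\le1, \tag{4}
$$
then $\sum_b\int\kappa_b\,\partial_bf_p\le4m$ for every $p$.

See Appendix B.1 for the proof. We use this bound through integration by parts, as in the van Trees inequality [11]. Let $p_1,\dots,p_N$ be i.i.d. with a positive $C^1$ density $\rho$ on $[0,1/N]$, and draw $Y\sim f_p$. Write $\mathbb E_b$ and $\mathbb P_b$ for the same experiment with $p_b$ set to zero.

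**Lemma 1.** Suppose the functions $\kappa_b(p,y)$ satisfy (4) for each $p$ and are $C^1$ in $p$ with bounded derivatives. Then
$$
-\sum_b\mathbb E\Big[\partial_b\kappa_b(p,Y)+\kappa_b(p,Y)\frac{\rho'(p_b)}{\rho(p_b)}\Big]\le4m+\rho(0)\sum_b\mathbb E_b\,\kappa_b(p,Y).
$$

*Proof.* Average Theorem 2 over $p$, and integrate the $b$th term by parts in $p_b$. The boundary term at $1/N$ is nonnegative and can be dropped. The boundary term at $0$ is $-\rho(0)\mathbb E_b\kappa_b$. ∎

### 3.1 Bounded data and large samples

**Proposition 1.** Let $\ell$ be an integer with $1\le\ell\le d$, $2^\ell\le M$ and $m\ge2^{\ell+1}d$. Then
$$
\mathfrak M_n(\mathcal P_\infty^d,\alpha,M)\ge\frac{d\ell}{576\,m^2}.
$$

*Proof.* Let $R>0$ bound the worst-case risk of $Q$. Split the first $d'=B\ell$ coordinates into $B=\lfloor d/\ell\rfloor$ blocks of length $\ell$, so that $d'\ge d/2$. For a block $j$ and signs $\sigma\in\{\pm1\}^\ell$, let $v_{j,\sigma}$ equal $\sigma/\sqrt\ell$ on that block and zero elsewhere. Take the $P_b$ to be point masses at these $N=B2^\ell$ unit vectors.

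Put $w=y-\sum_bp_bv_b$ and $h^2=2R/d'$, and define
$$
\kappa_{j,\sigma}=\frac1B\prod_{t\in\text{block }j}\frac{1+\sigma_t\tanh(w_t/h)}2 .
$$
These functions sum to one and are at most $1/B=2^\ell/N$, so (4) holds. The vector field $\sum_b\kappa_bv_b$ has $t$th coordinate $\tanh(w_t/h)/(B\sqrt\ell)$ for $t\le d'$. Its divergence in $w$ is $-\sum_b\partial_b\kappa_b$. Since $\tanh'(x)\ge1-x^2$,
$$
-\sum_b\mathbb E\,\partial_b\kappa_b\ge\frac{d'-R/h^2}{B\sqrt\ell\,h}=\frac{\sqrt\ell}{2h}.
$$

Choose $\rho(t)=me^{mt}/(e^{m/N}-1)$, so that $\rho'/\rho=m$. Because $m/N\ge2\ell$, we have $\rho(0)\le m2^{-\ell}$. Also $\sum_b\mathbb E_b\kappa_b\le N/B=2^\ell$. Lemma 1 now gives $\sqrt\ell/(2h)\le6m$, and hence $R=d'h^2/2\ge d\ell/(576m^2)$. ∎

### 3.2 Bounded data and high dimension

Proposition 1 gives no logarithmic factor when $m\lesssim d$, and this regime governs the heavy-tailed rates. To treat it, we first bound how many mixture components an output can implicate.

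**Lemma 2.** Let $\rho$ be uniform, and let $A_1,\dots,A_N\subset\Theta$ be measurable. The sets $A_b$ and distributions $P_b$ may depend on auxiliary randomness independent of $p$. Suppose that $g\ge\max\{1,m/N\}$, that $1\le K\le M\wedge(N/2)$, and that $\mathbb P_b(Y\in A_b)\le1/K$ for each $b$. Then
$$
\mathbb P\Big(\#\{b:Y\in A_b\}\ge e^{200g}\frac NK\Big)\le\frac1{10}.
$$

This lemma, proved in Appendix B.2, takes the place of group privacy. The factor $e^{200g}$ resembles the usual loss for a group of $g/\alpha$ records, but here it holds only in aggregate over many groups.

**Proposition 2.** There are universal constants $K_0$ and $c_1>0$ such that, whenever $K_0\le K\le M$ and $2K\le m\le c_1d$,
$$
\mathfrak M_n(\mathcal P_\infty^d,\alpha,M)\gtrsim\min\Big\{\frac Km,\ \frac{d\log K}{m^2}\Big\}.
$$

The proof is in Appendix B.3. Following Steinke and Ullman [16], we gain the logarithm from groups with $g\asymp\log K$. Their groups consist of identical records. That would not suffice here, because Lemma 2 leaves room to publish enough such groups to estimate the mean.

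We instead make each group a cluster of distinct Gaussian atoms. An output that correlates strongly with the center of a cluster must correlate with the atoms' own noise. A second use of Lemma 2, at the level of atoms, limits this correlation.

### 3.3 Moment conditions

We combine the two propositions and then mix with a point mass at zero, as in [5]. The result is the lower half of Theorem 1; see Appendix B.4.

**Proposition 3.** For all $n,d\ge1$, $\alpha>0$, $k\in[2,\infty]$ and $M\in\{2,\dots,\infty\}$, we have $\mathfrak M_n(\mathcal P_k^d,\alpha,M)\gtrsim1/n+\Gamma$.

## 4 Matching upper bounds

Assume $\alpha\le1$ and set $s_0=D/H$, so that $1\le H\le s_0\le d^2$. Then (3) can be written as
$$
\Gamma=\min\{1,H/m\}\ \text{ if }m\le s_0,\qquad
\Gamma=\frac{D}{m^2}\Big(\frac m{s_0}\Big)^{2/k}\ \text{ if }m>s_0. \tag{5}
$$
The main case is $m>s_0$. There we put $T=(m/s_0)^{1/k}$ and $v_i=\pi_T(X_i)/T$, and use
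$$
\hat\theta=\frac1n\sum_{i=1}^n\pi_T(X_i)+W+U. \tag{6}
$$
Without $U$, this has the form of the estimator in [5]. We describe the tail correction $U$ and then three choices of the noise $W$.

**A correction for the tail.** If $M\ge\sqrt D$, set $U=0$. Otherwise let $q=\alpha/(3M)$, draw independent $B_i\sim\mathrm{Bernoulli}(q)$, and use the Horvitz–Thompson estimate [12]
$$
U=\frac1{nq}\sum_{i=1}^nB_i\big(X_i-\pi_T(X_i)\big).
$$
A record is used with probability $q$, so for $U$ the integral in (2) is at most $1-q+qM\le1+\alpha/3$.

**A mechanism for low dimension.** Let $W_{\rm Lap}$ have independent Laplace coordinates of scale $16T\sqrt d/m$. The truncated mean has $\ell_1$ sensitivity at most $2T\sqrt d/n$. Adding $W_{\rm Lap}$ therefore makes it $(\alpha/8)$-differentially private, and $\mathbb E\|W_{\rm Lap}\|^2=512\,T^2d^2/m^2$.

**A mechanism for few hypotheses.** For finite $M$, let $W=TG/(n\mu)$, where $G\sim N(0,I_d)$, $t=\sqrt{2\log M}$ and $\mu=\alpha/(4t)\le t$. The release is equivalent to $\mu\sum_iv_i+G$. For candidates $u_1,\dots,u_M$ in the unit ball, Jensen's inequality gives
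$$
\int\max_j\varphi(y-\mu u_j)\,dy\le\mathbb E\,e^{\mu\max_j\langle u_j,G\rangle}\le\big(Me^{t^2/2}\big)^{\mu/t}=e^{\alpha/4}.
$$
Here $\mathbb E\|W\|^2=32\,T^2d\log M/m^2$.

**A mechanism for arbitrarily many hypotheses.** With unlimited candidates, the adversary can find one parallel to $G$, and plain Gaussian noise needs $\mu$ of order $\alpha/\sqrt d$. We avoid this by rejecting noise that aligns with an actual record. Rejecting outputs with large likelihood ratio is a known device, used in the local model by Bun et al. [6]. Here we must also control how one record affects the rejections caused by all the others.

For $\tau\ge1$ let $\gamma(v)=\exp(-\tau^2/(2\|v\|^2))$, with $\gamma(0)=0$. Draw $G\sim N(0,I_d)$ and accept it with probability
$$
\exp\Big(-\mu\sum_{i=1}^n\big[(\langle v_i,G\rangle-\tau)_++\gamma(v_i)\big]\Big). \tag{7}
$$
On acceptance release $\mu\sum_iv_i+G$. Otherwise release a symbol $\perp$.

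**Lemma 3.** If $\tau\ge1$ and $0<\mu\tau\le1/4$, this channel is $(5\mu\tau,\infty)$-TP. It releases $\perp$ with probability at most $2\mu\sum_i\gamma(v_i)$.

The privacy bound does not depend on $d$ or $n$. We take $\tau=\sqrt{6L}$ and $\mu=\alpha/(40\tau)$. The *screened Gaussian* noise is $W=TG/(n\mu)$ on acceptance, and an independent copy of $W_{\rm Lap}$ on rejection.

**Proposition 4.** Let $\alpha\le1$. In each case below, the estimator is $(\alpha,M)$-TP and has risk $\lesssim1/n+\Gamma$ over $\mathcal P_k^d$.

1. If $m\le H$, output zero.
2. If $H<m\le s_0$, output $U$ with $T=0$.
3. If $m>s_0$, use (6), with Laplace noise if $L=d$, Gaussian noise if $L=\log(eM)<d$, and screened Gaussian noise otherwise.

Both results are proved in Appendix C. Table 1 shows the rates for two moments and for bounded data.

| Privacy | $k=2$ | $k=\infty$ |
|---|---|---|
| $M=2$ (total variation) | $\dfrac1m$ | $\dfrac1m\wedge\dfrac d{m^2}$ |
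| General $M$ | $\dfrac{M\wedge\sqrt{d\log(ed)}}m$ | $\dfrac Mm\wedge\dfrac{d\min\{d,\log(eM),\log(ed+m)\}}{m^2}$ |
| $M=\infty$ (maximal leakage) | $\dfrac{\sqrt{d\log(ed)}}m$ | $\dfrac{d\min\{d,\log(ed+m)\}}{m^2}$ |
| Pure differential privacy [5] | $\dfrac dm$ | $\dfrac{d^2}{m^2}$ |

*Table 1. The privacy term in the minimax risk, up to universal constants, for $m=n\alpha$ and $\alpha\le1$. The risk is obtained by capping the entry at $1$ and adding $1/n$.*

## 5 Summary and open questions

Theorem 1 shows how far the testing-based lower bound of Barber and Duchi rises when hypotheses are added. It also shows how much their $d^2$ upper bound improves if one asks only for the guessing guarantee of Observation 1. That guarantee concerns a single record and is an average over outputs, so it does not offer everything that differential privacy does.

Several questions remain. The constants in Proposition 2 are very poor, and the sharp constants are unknown. We have treated only Euclidean moments and Euclidean loss, and Theorem 2 may also apply to directional moments or sparse means. Finally, one could let the $M$ hypotheses differ in several records. It would be interesting to know how many are needed before the factor $d^2$ appears at polynomial sample sizes.

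## Appendix A. Proofs concerning the definitions

### A.1 Proof of Observation 1

A test applied after post-processing is a randomized test, and it satisfies (1) by averaging. For independent releases, use $\max_jq_j(y)q_j'(y')\le\max_jq_j(y)\max_jq'_j(y')$.

For part 2, integrate the inequality
$$
\max_jq_j\le e^\epsilon q_1+\sum_{j\ge2}(q_j-e^\epsilon q_1)_+ .
$$

For part 3, let $w_j$ be the prior weights and $\mathsf g(a,j)\ge0$ the gain. Any rule $a(y)$ satisfies
$$
\int\sum_jw_j\,\mathsf g(a(y),j)\,q_j(y)\le\Big(\sup_a\sum_jw_j\,\mathsf g(a,j)\Big)\int\max_jq_j .
$$
The claim follows from (2). ∎

### A.2 Proof of Corollary 1

We have $M\ge2$ and $\alpha/\delta\le M\le2\alpha/\delta$. By Observation 1, an $(\alpha,\delta)$-differentially private channel is $(3\alpha,M)$-TP. Replacing $m$ by $3m$ reduces $\Gamma$ by a factor of at most $9$, so Proposition 3 gives the lower bound.

For the upper bound, let $L'=d\wedge\log(eM)$. The assumption on $\delta$ gives $L\le L'\le4L$. Run the estimator of Proposition 4 with $L'$ in place of $L$. The same risk calculation applies, $\Gamma$ changes by a bounded factor, and only Laplace or plain Gaussian noise is used.

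The Laplace release is $(\alpha/8,0)$-differentially private. The term $U$ is $(0,q)$-differentially private with $q\le\delta/3$. For the Gaussian release, the privacy loss is distributed as $\sigma Z+\sigma^2/2$, where $Z\sim N(0,1)$ and $\sigma\le2\mu=\alpha/(2t)\le\alpha/2$. It is therefore $(\alpha,\delta')$-differentially private with
$$
\delta'\le\mathbb E(\sigma Z+\sigma^2/2-\alpha)_+\le\sigma\,\mathbb E(Z-t)_+\le\sigma e^{-t^2/2}\le\frac\alpha{2M}\le\frac\delta2 .
$$
Basic composition completes the proof. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 2

If $M=\infty$, replace it by $N+1$, for which (4) still holds. So assume $M$ is finite.

Put $P_0=\delta_0$ and $p_0=1-\sum_{b\ge1}p_b$. For $a\in\{0,\dots,N\}^n$, consider the output law when the records $X_i\sim P_{a_i}$ are independent. Let $f^a$ be its density with respect to the sum of these finitely many laws. Then $f_p=\sum_a\big(\prod_ip_{a_i}\big)f^a$, and
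$$
\partial_bf_p=\sum_{i=1}^n\sum_{a_{-i}}\Big(\prod_{l\ne i}p_{a_l}\Big)\big(f^{(a_{-i},b)}-f^{(a_{-i},0)}\big).
$$

Let $I\subset\{1,\dots,N\}$ have at most $M-1$ elements. Average (1) over the records outside position $i$ and over one independent candidate from each $P_b$, $b\in I\cup\{0\}$. This gives $\int\max_{b\in I\cup\{0\}}f^{(a_{-i},b)}\le1+\alpha$. Subtract $\int f^{(a_{-i},0)}=1$. Since the weights $\prod_{l\ne i}p_{a_l}$ are nonnegative and sum to one, we obtain
$$
\int\max_{b\in I}(\partial_bf_p)_+\le m. \tag{8}
$$

Now form $I$ from $M-1$ independent uniform indices. Fix $y$, and let $N_t=\#\{b:\partial_bf_p(y)>t\}$. Then
$$
\mathbb P_I\Big(\max_{b\in I}\partial_bf_p(y)>t\Big)\ge1-e^{-MN_t/(2N)}\ge\tfrac14\min\{1,MN_t/N\}.
$$
By (4),
$$
\sum_b\kappa_b(y)\,\partial_bf_p(y)\le\int_0^\infty\min\{1,MN_t/N\}\,dt\le4\,\mathbb E_I\max_{b\in I}(\partial_bf_p(y))_+ .
$$
Integrate over $y$ and apply (8). ∎

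### B.2 Proof of Lemma 2

Put $t_b=Np_b\in[0,1]$, $\lambda=200g$, $B=N/K\ge2$ and $I_b=\mathbf 1\{y\in A_b\}$. Define
$$
w_b=e^{-\lambda t_b}-e^{-\lambda}\in[0,1],\qquad
S=\sum_bI_bw_b,\qquad
\kappa_b=\frac{I_bw_b}{B+S}.
$$
Then $\sum_b\kappa_b\le1$ and $\kappa_b\le1/B\le M/N$. Moreover,
$$
-\frac{\partial\kappa_b}{\partial t_b}
=\frac{\lambda I_be^{-\lambda t_b}}{B+S}\cdot\frac{B+S-I_bw_b}{B+S}
\ge\frac\lambda2\cdot\frac{I_be^{-\lambda t_b}}{B+S}.
$$

Let $S'=\sum_bI_be^{-\lambda t_b}$, so that $S'\ge S$. Apply Lemma 1 conditionally on the auxiliary randomness, average, and divide by $N$. Since $\rho(0)=N$ and $\mathbb E_b\kappa_b\le1/(KB)=1/N$, we get
$$
\frac\lambda2\,\mathbb E\frac{S'}{B+S'}\le\frac{4m}N+1\le5g .
$$
Thus $\mathbb P(S'\ge B)\le20g/\lambda=1/10$. The lemma follows because $S'\ge e^{-\lambda}\sum_bI_b$. ∎

### B.3 Proof of Proposition 2

We take $K_0\ge e^{800}$ and $c_1\le1/2$, and adjust both at the end. Set
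$$
J=\lfloor(\log K)/800\rfloor,\qquad N=\lceil m/J\rceil,\qquad\tau=\sqrt{2\log K}.
$$
Then $J\asymp\log K$ and $1\le J\le K^{1/4}$. Also $m\le NJ\le2m\le d$, $N+1\le d$ and $N\ge2\sqrt K$.

**The prior.** For $b\le N$ and $j\le J$, let $\zeta$, $\xi_b$ and $\eta_{bj}$ be $N(0,I_d)$ vectors, and let $s_b$ and $t_{bj}$ be uniform on $[0,1]$, all independent. Let $P$ put mass $s_bt_{bj}/(NJ)$ at
$$
z_{bj}=\zeta+\xi_b+\eta_{bj},
$$
and its remaining mass at zero.

With $c_{bj}=4s_bt_{bj}/(NJ)$ and $c_b=\sum_jc_{bj}$,
$$
4\theta(P)-\zeta=\Big(\sum_bc_b-1\Big)\zeta+\sum_bc_b\xi_b+\sum_{b,j}c_{bj}\eta_{bj}.
$$
The $c_b$ are independent, have mean $1/N$, and are at most $4/N$. Hence $\mathbb E\|4\theta(P)-\zeta\|^2\le48d/N$.

Let $\hat\theta$ be $(\alpha,M)$-TP with risk at most $R$ over $\mathcal P_\infty^d$. Draw the sample from $P$ and put
$$
Y=16\sqrt d\ \hat\theta\big(X_{1:n}/(4\sqrt d)\big).
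$$
This channel is also $(\alpha,M)$-TP. Let $\mathcal E$ be the event that $\|z_{bj}\|\le4\sqrt d$ for all $b,j$. On $\mathcal E$, the output $Y$ estimates $4\theta(P)$ with conditional risk at most $256dR$. Set $\varepsilon^2=5120(R+1/N)$. By Markov's inequality,
$$
\mathbb P\big(\mathcal E,\ \|Y-\zeta\|>\varepsilon\sqrt d\big)\le1/10. \tag{9}
$$
We will show that
$$
\varepsilon^2\gtrsim\min\{K/m,\ d\log K/m^2\}. \tag{10}
$$
Since $K\le m$, we may assume $\varepsilon\le1/40$. Let $u=(Y-\zeta)/\|Y-\zeta\|$, with $u=0$ if $Y=\zeta$.

**Accuracy forces correlation.** Define
$$
\Delta=\zeta-\sum_b\xi_b,\qquad\tilde\zeta=\frac1{N+1}\sum_b(\zeta+\xi_b),
$$
so that $\zeta=\tilde\zeta+\Delta/(N+1)$. The vector $\Delta\sim N(0,(N+1)I_d)$ is uncorrelated with every $\zeta+\xi_b$ and every $\eta_{bj}$. It is therefore independent of $(Y,\tilde\zeta)$.

Because $d\ge K_0$, the following hold together with probability at least $9/10$:

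- $\mathcal E$ occurs, $\|\zeta\|\le2\sqrt d$, and $d/2\le\|\Delta\|^2/(N+1)\le2d$;
- $\langle\Delta,Y-\tilde\zeta\rangle\le3\sqrt{N+1}\,\|Y-\tilde\zeta\|$;
- the matrix with rows $\eta_{bj}$ has operator norm at most $3\sqrt d$.

The first item uses chi-squared tail bounds and a union bound over at most $d$ atoms. The second fails with probability at most $e^{-9/2}$, by independence. For the third, an $a\times d$ standard Gaussian matrix has norm greater than $\sqrt a+\sqrt d+x$ with probability at most $e^{-x^2/2}$ [9].

We have the identity
$$
\sum_b\langle\xi_b,Y-\zeta\rangle=\frac{\|\Delta\|^2}{N+1}+\langle\zeta,Y-\zeta\rangle-\langle\Delta,Y-\tilde\zeta\rangle .
$$
Suppose the listed events hold and $\|Y-\zeta\|\le\varepsilon\sqrt d$. Then $\|Y-\tilde\zeta\|\le\varepsilon\sqrt d+\sqrt{2d/(N+1)}$. The right side of the identity is thus at least $d/2-5\varepsilon d-3\sqrt{2d}\ge d/4$, and so
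$$
\sum_b\langle\xi_b,u\rangle\ge\frac{\sqrt d}{4\varepsilon}. \tag{11}
$$

**Privacy limits the number of large correlations.** Let
$$
\mathcal C=\{b:\langle\xi_b,u\rangle>\tau\},\qquad\mathcal A=\{(b,j):\langle\eta_{bj},u\rangle>\tau\}.
$$
First view $P$ as a mixture with weights $p_b=s_b/N$ and components
$$
P_b=\frac1J\sum_j\big[t_{bj}\delta_{z_{bj}}+(1-t_{bj})\delta_0\big].
$$
When $p_b=0$, the vector $\xi_b$ is independent of $(Y,\zeta)$, so $b\in\mathcal C$ has probability at most $e^{-\tau^2/2}=1/K$. Apply Lemma 2 with $g=J$ and with $\sqrt K$ in place of $K$. With probability at least $9/10$,
$$
|\mathcal C|\le e^{200J}N/\sqrt K\le NK^{-1/4}\le N/J. \tag{12}
$$

Next view $P$ as a mixture of the $NJ$ components $s_b\delta_{z_{bj}}+(1-s_b)\delta_0$, with weights $t_{bj}/(NJ)$. When $t_{bj}=0$, the vector $\eta_{bj}$ is independent of $(Y,\zeta)$. Since $NJ\ge m\ge2K$, Lemma 2 applies with $g=1$. With probability at least $9/10$,
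$$
|\mathcal A|\le2e^{200}m/K. \tag{13}
$$

**From clusters to atoms.** Let $\Delta_b=\xi_b-\sum_j\eta_{bj}$. This $N(0,(J+1)I_d)$ vector is uncorrelated with $\zeta$ and with every atom, so it is independent of $u$. By Markov's inequality, with probability at least $9/10$,
$$
\sum_b\langle\Delta_b,u\rangle^2\le20NJ. \tag{14}
$$

The five exceptional probabilities above add up to at most $1/2$. Hence (11)–(14) and the operator norm bound hold together for some outcome. For that outcome, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\frac{\sqrt d}{4\varepsilon}
&\le N\tau+\sum_{b\in\mathcal C}\langle\Delta_b,u\rangle+\sum_{b\in\mathcal C}\sum_j\langle\eta_{bj},u\rangle\\
&\le N\tau+\sqrt{20NJ|\mathcal C|}+|\mathcal C|J\tau+\sum_{(b,j)\in\mathcal A}\langle\eta_{bj},u\rangle\\
&\le(2\tau+5)N+3\sqrt{d|\mathcal A|}\\
&\lesssim\frac m{\sqrt{\log K}}+\sqrt{\frac{dm}K}.
\end{aligned}
$$
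This proves (10). Thus $R+1/N\ge c_2\min\{K/m,\ d\log K/m^2\}$ for a constant $c_2>0$ that does not depend on $K_0$ or $c_1$.

Finally, $1/N\le(\log K)/m$. Increase $K_0$ so that $\log K\le c_2K/2$ for all $K\ge K_0$, and take $c_1\le c_2/2$. Then $1/N$ is at most half of the lower bound on $R+1/N$. ∎

### B.4 Proof of Proposition 3

The term $1/n$ is the classical bound for distributions on $\{\pm e_1\}$. For the other term, fix $n,d,M$ and define
$$
V(s)=s^2\,\mathfrak M_n(\mathcal P_\infty^d,s/n,M),\qquad
L_\infty(s)=\min\{d,\log(eM),\log(ed+s)\}.
$$

**Mixing with zero.** Let $0<s\le m$ and $\beta=s/m$. Given an $(\alpha,M)$-TP estimator, preprocess each record independently. Multiply it by $\beta^{-1/k}$ with probability $\beta$, and otherwise replace it by zero. Divide the output by $\beta^{1-1/k}$.

Conditioning on these coin flips shows that the new estimator is $(\beta\alpha,M)$-TP. The preprocessing maps $\mathcal P^d_\infty$ into $\mathcal P_k^d$ and multiplies means by $\beta^{1-1/k}$. Hence
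$$
\mathfrak M_n(\mathcal P_k^d,\alpha,M)\ge m^{-2}(m/s)^{2/k}\,V(s). \tag{15}
$$
Taking $k=\infty$ shows that $V$ is nondecreasing. Clearly $V(s)/s^2$ is nonincreasing.

**Bounded data.** We claim that for every $s>0$,
$$
V(s)\gtrsim\min\{s^2,\ Ms,\ dL_\infty(s)\}. \tag{16}
$$
For $s\ge4$, apply Proposition 1 with $\ell=1$ in a coordinate subspace of dimension $d\wedge\lfloor s/4\rfloor$. For $s<4$, use the monotonicity of $V(s)/s^2$. Together these give
$$
V(s)\gtrsim\min\{s^2,s,d\}. \tag{17}
$$

We next show that
$$
V(s)\gtrsim\min\{s^2,\ Ms,\ d\log(e(M\wedge d))\}. \tag{18}
$$
Let $s_1=s\wedge c_1d$ and $K=M\wedge(s_1/2)$. If $K<K_0$, then one of $M$, $s$, $d$ is bounded by a universal constant, and (18) follows from (17). Otherwise Proposition 2 gives $V(s)\ge V(s_1)\gtrsim\min\{Ks_1,d\log K\}$. There are two cases.

- If $K=M$, then $d\log K\gtrsim d\log(eM)$. The product $Ks_1$ equals either $Ms$ or $c_1Md\gtrsim d\log(eM)$.
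- If $K=s_1/2$, consider $s_1^2\le d$ and $s_1^2>d$ separately to see that $V(s)\gtrsim\min\{s_1^2,d\log(ed)\}$. Here $s_1^2$ equals either $s^2$ or $c_1^2d^2\gtrsim d\log(ed)$.

This proves (18), which implies (16) whenever $\lambda:=L_\infty(s)\le10\log(ed)$.

If $\lambda>10\log(ed)$, take $\ell=\lfloor\lambda/2\rfloor$. Then $1\le\ell\le d$ and $2^\ell\le e^{\lambda-1}\le M$. Also
$$
2^{\ell+1}d\le2e^{0.6\lambda}\le e^\lambda-ed\le s .
$$
Proposition 1 gives $V(s)\gtrsim d\lambda$, so (16) holds in this case as well.

**General moments.** Recall $s_0=D/H$ and the expression (5), which is valid for every $\alpha>0$.

If $m\le s_0$, take $s=m$ in (15). Since $dL_\infty(m)\ge D\ge Hm$ and $M\ge H$, the bound (16) yields $\mathfrak M_n\gtrsim\min\{1,H/m\}$.

If $m>s_0$, take $s=m\wedge(e^ks_0)$. Then $s^2\ge D$ and $Ms\ge D$. We also have $L_\infty(s)\ge L/2$. This is immediate if $s=m$, and otherwise it follows from $\log(ed+e^k)\ge(k+\log d)/2$. Thus $V(s)\gtrsim D$. As $(m/s)^{2/k}\ge e^{-2}(m/s_0)^{2/k}$, the bound (15) gives $\mathfrak M_n\gtrsim\Gamma$. ∎

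## Appendix C. Proofs of the upper bounds

### C.1 Proof of Lemma 3

For $\|v\|\le1$, Gaussian tail bounds give
$$
\mathbb P(\langle v,G\rangle>\tau)\le\gamma(v),\qquad\mathbb E(\langle v,G\rangle-\tau)_+\le\gamma(v)\le1. \tag{19}
$$
The bound on the rejection probability follows from $1-e^{-x}\le x$.

For privacy, fix all records except the $i$th. Define
$$
\Psi(g)=\mu\sum_{l\ne i}(\langle v_l,g\rangle-\tau)_+,\qquad
\Lambda=\mu\sum_{l\ne i}\gamma(v_l),\qquad
A=e^{-\Lambda}\,\mathbb Ee^{-\Psi(G)}\le1,
$$
and let $C(g)=\#\{l\ne i:\langle v_l,g\rangle>\tau\}$. When $v_i=v$, the density of accepted outputs at $\mu\sum_{l\ne i}v_l+g$ is at most
$$
\varphi(g-\mu v)\,e^{-\mu(\langle v,g-\mu v\rangle-\tau)}\,e^{-\Lambda-\Psi(g-\mu v)}
\le\varphi(g)\,e^{\mu\tau+\mu^2/2}\,e^{-\Lambda-\Psi(g-\mu v)}.
$$

On passing from $g$ to $g-\mu v$, only the positive terms of $\Psi$ can decrease, each by at most $\mu^2$. Since $e^{-x}$ is decreasing and $1$-Lipschitz on $[0,\infty)$,
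$$
e^{-\Psi(g-\mu v)}\le e^{-\Psi(g)}+\mu^2C(g).
$$
We now have an upper bound on the density that does not involve $v$. By (19), $\mu\,\mathbb EC(G)\le\Lambda$, so the integral of this bound is at most
$$
e^{\mu\tau+\mu^2/2}\big(A+\mu\Lambda e^{-\Lambda}\big)\le e^{\mu\tau+\mu^2/2}(A+\mu).
$$

By (19) again, the probability of $\perp$ is at most $1-A+2\mu$ for every $v$. For any number of candidates, the integral in (2) is therefore at most
$$
e^{\mu\tau+\mu^2/2}(A+\mu)+1-A+2\mu\le e^{\mu\tau+\mu^2/2}(1+\mu)+2\mu\le1+5\mu\tau .
$$
The last step uses $\mu\le\mu\tau\le1/4$. ∎

### C.2 Proof of Proposition 4

In case 1, the risk is at most $1=\Gamma$. In case 2, the inequality $H<s_0$ forces $H=M<\sqrt D$. With $T=0$, the estimator $U$ is unbiased and $(\alpha/3,M)$-TP. Its risk is at most $1/(nq)=3M/m=3\Gamma$.

It remains to treat case 3, where $\Gamma=DT^2/m^2$.

**Privacy.** For each choice of $W$, the noisy truncated mean satisfies (2) with bound $e^{\alpha/4}\le1+\alpha/3$. For Laplace and Gaussian noise, this follows from Section 4 and Observation 1. The screened release is a function of the channel in Lemma 3 and an independent Laplace release, so its bound is $(1+\alpha/8)e^{\alpha/8}\le e^{\alpha/4}$. Including $U$ gives at most $(1+\alpha/3)^2\le1+\alpha$.

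**Sampling and truncation.** The truncated mean has variance at most $1/n$. Let $\theta_{\rm tail}=\mathbb E[X-\pi_T(X)]$. If $k=\infty$, then $T=1$ and $U=\theta_{\rm tail}=0$. Otherwise $T^{-k}=s_0/m$, and there are two cases.

If $M\ge\sqrt D$, then $U=0$ and $s_0=\sqrt D$, so
$$
\|\theta_{\rm tail}\|^2\le T^{2-2k}=\frac{DT^2}{m^2}.
$$
If $M<\sqrt D$, then $U$ is unbiased for $\theta_{\rm tail}$ and $s_0=D/M$, so
$$
\mathbb E\|U-\theta_{\rm tail}\|^2\le\frac{\mathbb E\big[\|X\|^2\mathbf 1\{\|X\|>T\}\big]}{nq}\le\frac{3MT^{2-k}}m=\frac{3DT^2}{m^2}.
$$

**Noise.** For Laplace and Gaussian noise, the formulas in Section 4 give $\mathbb E\|W\|^2\lesssim DT^2/m^2$. For screened noise,
$$
\mathbb E\|W\|^2\le\frac{T^2d}{n^2\mu^2}+\mathbb P(\perp)\,\frac{512\,T^2d^2}{m^2}.
$$
The first term is of order $DT^2/m^2$, so it suffices to show that $\mathbb P(\perp)\le1/d$. Lemma 3 gives $\mathbb P(\perp)\le m\,\mathbb E\gamma(v_1)$.

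If $L=\log(ed+m)$, this is at most $me^{-3L}\le1/d$. Otherwise $L=k+\log d$, so $\tau^2\ge k$. The inequality $x^{-2}-1\ge\log x^{-2}$ then gives $\gamma(v)\le\|v\|^ke^{-\tau^2/2}$ on the unit ball. Therefore
$$
\mathbb P(\perp)\le mT^{-k}e^{-3L}=s_0e^{-3L}\le d^2\cdot d^{-3}=\frac1d .
$$
Combining the sampling, tail and noise terms gives risk $\lesssim1/n+\Gamma$. ∎
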